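# Which Secrets Does Differential Privacy Keep?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pufferfish framework describes a privacy definition by the secrets it protects and the attackers it resists. Kifer and Machanavajjhala took the secrets to be facts about one individual and showed that differential privacy resists exactly those attackers who treat records as independent. We ask the dual question: against these attackers, which facts about the *whole dataset* does every $\epsilon$-differentially private mechanism protect?

We show that the worst-case leakage about any statement lies between $w\epsilon$ and $w\ln(1+e^\epsilon)$, where $w$ is the size of the largest conjunction hidden in the statement. Both bounds are sharp. Leakage per unit of $\epsilon$ is attained by randomized response, up to a logarithmic factor. The non-vanishing of a polynomial of degree $k$, over any field and on any number of records, leaks at most $k\epsilon$. Almost every yes/no fact about an $N$-bit dataset leaks $(\log_2 N\pm O(1))\epsilon$.

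**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases

**General Terms:** Theory

**Keywords:** differential privacy, Pufferfish, aggregate secrets, couplings

## 1. INTRODUCTION

Differential privacy [7] is often explained by a contrast: it hides facts about individuals and reveals facts about the dataset as a whole. A curator who wants to hide a fact of the second kind can adopt a different definition [6, 13, 20]. The alternative is group privacy, which only bounds the leakage by $n\epsilon$ when the fact depends on $n$ records.

The contrast is not accurate. The statements "most respondents smoke" and "the number of smokers is odd" both depend on every record. A noisy count can all but settle the first. For an attacker who considers records independent, no $\epsilon$-differentially private release moves the odds of the second by more than a factor $e^\epsilon$.

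The Pufferfish framework of Kifer and Machanavajjhala [12] lets us ask where the boundary lies, because it treats secrets and attackers as separate parameters. Their Theorems 6.1 and 6.2 hold the secrets fixed and find the largest class of attackers that differential privacy resists. We hold that class fixed and vary the secrets. To our knowledge this direction has not been studied.

Our results are the following.

- **A characterization for each fixed $\epsilon$.** A secret has bounded leakage if and only if it hides no large conjunction.
- **The dual of Theorem 6.2 of [12].** Functions of one record and parities are the only attributes of a dataset that are protected with the original $\epsilon$.
- **A sharp bound for algebraic secrets.** Any product distribution can be conditioned on a degree-$k$ polynomial being nonzero by editing at most $k$ records.
- **A characterization for all $\epsilon$ at once.** Randomized response is the most revealing mechanism up to a factor $O(\log n)$, and a factor $\Omega(\sqrt{\log n})$ is necessary.
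- **The typical case.** Almost every yes/no secret is protected as well as a group of $\log_2 n\pm O(1)$ people, and no better.

Section 2 fixes notation, Section 3 defines leakage, and Section 4 reviews related work. Section 5 treats fixed $\epsilon$, Section 6 algebraic secrets, Section 7 small $\epsilon$, and Section 8 typical secrets. Proofs are in the appendix.

## 2. NOTATION AND TERMINOLOGY

A dataset is a list $D=(r_1,\dots,r_n)$ of records from a finite domain $\mathcal T$ with $|\mathcal T|\ge2$. The set of datasets is $\mathcal I=\mathcal T^n$, and $d$ is Hamming distance. A mechanism $\mathfrak M$ is *$\epsilon$-differentially private* if $P(\mathfrak M(D)=\omega)\le e^\epsilon P(\mathfrak M(D')=\omega)$ for all outputs $\omega$ whenever $d(D,D')=1$. For continuous outputs, read these probabilities as densities.

The domain may contain a symbol for "absent". In that case our definition implies the insertion/deletion definition of [12], which in turn implies ours with parameter $2\epsilon$.

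A *statement* $s$ is a nonempty proper subset of $\mathcal I$. An *attribute* $\phi$ is a non-constant function on $\mathcal I$. Its values are *labels*, and its *classes* are the statements "$\phi(D)=a$". Attackers are the product distributions $\theta$ on $\mathcal I$, whose factors need not be identical.

A *cube* is a set $C=C_1\times\dots\times C_n\subseteq\mathcal I$ with every $|C_i|\in\{1,2\}$. Coordinates with $|C_i|=2$ are *free*, and their number is the *dimension*. The *antipode* $\bar Z$ of $Z\in C$ is obtained by switching all free coordinates. For $A\subseteq C$ we put $\bar A=\{\bar Z:Z\in A\}$.

| Symbol | Meaning |
|---|---|
| $\mathbb D^*$ | The set of all product distributions on $\mathcal I$ |
| $\theta_s$ | $\theta$ conditioned on $s$, used only when $\theta(s)>0$ |
| $U_A$ | The uniform distribution on $A$ |
| $h(A)$ | $\sum_{Z\in A}h(Z)$ |
| $W(\mu,\nu)$ | The least $k$ such that some coupling of $X\sim\mu$ and $Y\sim\nu$ always has $d(X,Y)\le k$ |

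**Table 1: Notation**

The quantity $W$ is the $\infty$-Wasserstein distance. It satisfies the triangle inequality.

## 3. LEAKAGE AND EXPOSURE

**Definition 3.1 (Leakage).** *For an attribute $\phi$, let $\mathbb S$ be its set of classes and let $\mathbb S_{\rm pairs}$ contain all pairs of distinct classes. The leakage $L_\phi(\epsilon)$ is the least $\epsilon'$ such that every $\epsilon$-differentially private $\mathfrak M$ satisfies $\epsilon'$-Pufferfish$(\mathbb S,\mathbb S_{\rm pairs},\mathbb D^*)$. That is, for all $\omega$, all $\theta\in\mathbb D^*$ and all classes $s,s'$ of positive probability,*
$$P(\omega\mid s,\theta)\le e^{\epsilon'}P(\omega\mid s',\theta).$$
*For a single statement $s$, the leakage $L_s(\epsilon)$ is the least $\epsilon'$ that always guarantees*
$$e^{-\epsilon'}\le P(s\mid\omega,\theta)\,/\,P(s\mid\theta)\le e^{\epsilon'}.$$

**Definition 3.2 (Exposure).** *The exposure of a statement is $\kappa(s)=\sup_{\epsilon>0}L_s(\epsilon)/\epsilon$. The exposure $\kappa(\phi)$ of an attribute is defined in the same way.*

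### 3.1 Semantic Guarantees

An attribute of exposure $k$ has the odds-ratio guarantee of a group of $k$ people. Pufferfish guarantees can fail under composition [2]. This one composes linearly, because it follows from differential privacy alone.

Call $h:\mathcal I\to(0,\infty)$ *$\epsilon$-smooth* if $h(D)\le e^\epsilon h(D')$ whenever $d(D,D')=1$. The likelihood of any possible output of an $\epsilon$-differentially private mechanism is $\epsilon$-smooth. Conversely, scale an $\epsilon$-smooth $h$ so that $h\le1/2$. The mechanism that outputs 1 with probability $h(D)$, and 0 otherwise, is then $\epsilon$-differentially private. Bayes' rule gives
$$L_s(\epsilon)=\sup_{\theta,h}\left|\ln\frac{E_{\theta_s}h}{E_\theta h}\right|,\qquad L_\phi(\epsilon)=\sup_{\theta,h,s,s'}\ln\frac{E_{\theta_s}h}{E_{\theta_{s'}}h}.\tag{1}$$
Since $\theta$ is a mixture of the $\theta_s$ as $s$ ranges over the classes of $\phi$,
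$$\max_s L_s(\epsilon)\le L_\phi(\epsilon)\le2\max_s L_s(\epsilon).\tag{2}$$

Most of our upper bounds come from couplings, through the implication
$$W(\mu,\nu)\le k\quad\Longrightarrow\quad e^{-k\epsilon}\le E_\mu h/E_\nu h\le e^{k\epsilon}.\tag{3}$$

Most lower bounds use *randomized response*. This mechanism publishes one predicate of each record, flipping each answer independently with probability $1/(1+e^\epsilon)$. Up to scale, the likelihoods of such mechanisms are exactly the functions $e^{\epsilon c}$, where $c(D)=|\{i:r_i\in B_i\}|$ for some sets $B_i\subseteq\mathcal T$. We call such a function $c$ a *count*.

### 3.2 Reduction to Cubes

The following lemma removes the attacker's prior from the problem.

**Lemma 3.1.** *Let $\theta\in\mathbb D^*$, and let $s,s'\subseteq\mathcal I$ have positive probability. For a cube $C$, put $A_C=\{Z\in C: Z\in s,\ \bar Z\in s'\}$. There is a random cube $C$, with $A_C\ne\emptyset$ always, such that*
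$$\theta_s=E\,[U_{A_C}]\qquad\text{and}\qquad\theta_{s'}=E\,[U_{\bar A_C}].$$
*In particular, $W(\theta_s,\theta_{s'})\le\max_C W(U_{A_C},U_{\bar A_C})$, where $C$ ranges over cubes with $A_C\neq\emptyset$.*

The proof is in Appendix A. To study one statement we take $s'=\mathcal I$, so that $\theta_{s'}=\theta$ and $A_C=s\cap C$.

### 3.3 Example: Parities

A *parity* is an attribute whose two classes are $s=\{\sum_i g_i(r_i)\text{ is odd}\}$ and its complement $s'$, for some functions $g_i:\mathcal T\to\{0,1\}$. If $A_C\ne\emptyset$, then some $g_i$ is non-constant on $C_i$. Switching that coordinate maps $A_C$ bijectively onto $\bar A_C$. Hence $W(\theta_s,\theta_{s'})\le1$, and a parity leaks at most $\epsilon$.

## 4. RELATED WORK

### 4.1 Semantics of Differential Privacy

The closest result is due to Dwork et al. [7]. They bound the prior-to-posterior change for *every* predicate by $e^{k\epsilon}$, provided that the attacker already knows all but $k$ records. For general product priors this gives $e^{n\epsilon}$. Posterior-to-posterior semantics [10] allow arbitrary priors, but compare two posteriors and do not limit what is learned about a global fact.

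Kifer and Machanavajjhala [12] and Ghosh and Kleinberg [8] study how differential privacy protects one individual as the prior varies. Blowfish [9] customizes secrets about individuals. Attribute, distribution and summary statistic privacy [20, 6, 13] design mechanisms for chosen global secrets. Our bounds apply to all differentially private mechanisms without modification.

The use of $\infty$-Wasserstein distance, as in (3), is due to Song et al. [17] and Kawamoto and Murakami [11]. Our task is to bound that distance, uniformly over attackers, from the structure of the secret.

### 4.2 Relationship to Other Work

Lemma 3.1 is the two-copy conditioning used in the study of disjoint occurrence [3, 15]. Suppose that $s$ can always be certified by exhibiting $k$ records. Then the coupling of Theorem 6.1 already follows from Reimer's inequality [15] and Strassen's theorem [18]. This covers the upper bound in Corollary 6.2(a). Theorem 6.1 replaces certificate size by nondeterministic degree [19] over an arbitrary field. That degree is never larger, and it can be 1 when certificates need all $n$ records. The proof uses a rank argument, as do [15, 16, 4].

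Chattopadhyay et al. [5] bound the sum of the absolute first-level Fourier coefficients of a degree-$k$ polynomial over $\mathbb F_2$ by $4k$. A lemma of Tal, published by Agrawal [1], turns first-level bounds for all restrictions of a function into additive bounds on its ability to detect biased i.i.d. coins. Theorem 6.1 gives a multiplicative bound with the optimal constant. It holds around every product distribution and permits dependent perturbations. Theorem 7.1 extends Tal's principle to such perturbations, and Theorem 7.2 shows that the extension must lose an unbounded factor.

For binary records, the width defined below is the largest size of a minimal sensitive block [14] at a dataset outside $s$. A union bound over restrictions of a random function, like the one in Appendix G, appears in [1]. Appendix F uses the classical moment method for lacunary series [21].

## 5. HIDDEN CONJUNCTIONS

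Suppose an attacker knows all but $w$ records and has narrowed each of those to two values. If only one of the $2^w$ remaining datasets satisfies $s$, then to this attacker $s$ is a conjunction of $w$ individual facts. Evidence about those facts accumulates. For fixed $\epsilon$, this turns out to be the only source of large leakage.

**Definition 5.1 (Width).** *The width $w(s)$ is the largest dimension of a cube that contains exactly one dataset of $s$. The width of an attribute is the largest width of its classes.*

**Theorem 5.1.** *For every statement $s$ and every $\epsilon>0$,*
$$w(s)\,\epsilon\;\le\;L_s(\epsilon)\;\le\;w(s)\ln(1+e^\epsilon).$$
*For each value of $w(s)$ and $\epsilon$, neither bound can be improved independently of $n$.*

The proof is in Appendix B. By (2), a family of attributes has bounded leakage at a fixed $\epsilon$ exactly when it has bounded width. For example, "at least half of the respondents smoke" has width $\lceil n/2\rceil$. The last decimal digit of the number of smokers has width at most 9, however large $n$ is.

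Differential privacy equals the Pufferfish instantiation with attackers $\mathbb D^*$ and secrets about single records ([12, Theorem 6.1]; for our neighbors, [9, Theorem 4.4]). Adding the discriminative pairs of $\phi$ leaves this definition unchanged exactly when $L_\phi(\epsilon)\le\epsilon$. We can list all such attributes.

**Theorem 5.2.** *If $\phi$ is a function of one record or a parity, then $L_\phi(\epsilon)=\epsilon$ for all $\epsilon$. For every other attribute, $L_\phi(\epsilon)\ge2\epsilon$ for all $\epsilon$.*

The proof is in Appendix C.

## 6. ALGEBRAIC SECRETS

The upper bound of Theorem 5.1 does not vanish as $\epsilon\to0$. For a large class of statements we can prove a bound that does.

**Definition 6.1 (Degree).** *A function $R$ from $\mathcal I$ to a field has degree at most $k$ if it is a sum of functions that each depend on at most $k$ records. A statement has degree at most $k$ if it equals $\{D:R(D)\ne0\}$ for such an $R$ over some field.*

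**Theorem 6.1.** *If $s$ has degree at most $k$, then $W(\theta_s,\theta)\le k$ for every $\theta\in\mathbb D^*$ with $\theta(s)>0$. Consequently $L_s(\epsilon)\le k\epsilon$ for all $\epsilon$.*

Thus a sample from $\theta$ can be turned into an exact sample from $\theta_s$ by editing at most $k$ records, however unlikely $s$ is. The bound is attained by the conjunction $r_1r_2\cdots r_k\neq0$ on binary records.

**Corollary 6.2.**

*(a) Let $\mathcal T=\{0,1\}$ and let $s$ be increasing. If $k$ is the largest number of ones in a minimal dataset of $s$, then $L_s(\epsilon)=k\epsilon$.*

*(b) If an attribute $\phi$ takes values in a field with $p$ elements and has degree at most $k$, then $\kappa(\phi)\le2(p-1)k$.*

Both results are proved in Appendix D.

**Example 6.1.** The statement "the ledger entries do not add up to the declared total" has degree 1. The statement "the real matrix whose rows are the records has rank at least $k$" has degree at most $k$, as one sees by summing the squares of the $k\times k$ minors. When records are the possible edges of a network, "there is a triangle" leaks exactly $3\epsilon$. The attribute "number of triangles modulo 2" leaks at most $6\epsilon$.

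A statement and its negation can behave differently. "Somebody has the disease" has exposure 1, while "nobody has the disease" has exposure $n$. By (2), an odds-ratio guarantee needs both to be small.

## 7. SMALL PRIVACY PARAMETERS

Width does not determine exposure. By the sharpness claim of Theorem 5.1, statements of width 1 can leak about $\ln2$ for arbitrarily small $\epsilon$ once $n$ is large. Exposure is governed by an averaged form of width.

**Definition 7.1 (Imbalance).** *Identify each cube $C$ of dimension $m$ with $\{-1,1\}^m$. The imbalance of $s$ is*
$$\beta(s)=\max_{C:\,s\cap C\neq\emptyset}\ \sum_{i=1}^m\big|E_{Z\sim U_{s\cap C}}Z_i\big|.$$

Note that $1\le w(s)\le\beta(s)\le n$. Let $\kappa_{\rm rr}(s)$ be the exposure of $s$ when only randomized response mechanisms are allowed. Let $W^*(s)=\sup_\theta W(\theta_s,\theta)$.

**Theorem 7.1.** *For every statement $s$ with imbalance $\beta$, we have $\beta/2\le\kappa_{\rm rr}(s)\le\beta$ and*
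$$\kappa_{\rm rr}(s)\le\kappa(s)\le W^*(s)\le8\beta\ln(en/\beta).$$
*In particular, $\kappa(s)\le16\ln(en)\,\kappa_{\rm rr}(s)$.*

The proof is in Appendix E. A secret that is safe from randomized response is therefore safe from every differentially private mechanism, up to a logarithmic factor. This factor cannot be replaced by a constant.

**Theorem 7.2.** *For all large $n$ there is a statement $s$ on $\{0,1\}^n$, depending only on the number of ones, with*
$$\beta(s)=O(1),\qquad\kappa(s)=\Omega(\sqrt{\log n}),\qquad W^*(s)=\Omega(\log n).$$

The proof is in Appendix F. So the logarithm in Theorem 7.1 is optimal for couplings. For exposure, we have not closed the gap between $\sqrt{\log n}$ and $\log n$.

## 8. TYPICAL SECRETS

Parities and polynomials are special, and one might expect protected secrets to be rare. In fact nearly all secrets are well protected.

**Theorem 8.1.** *Fix $\mathcal T$, and let $N=n\log_2|\mathcal T|$ be the number of bits in a dataset. As $n\to\infty$, all but a vanishing fraction of the functions $\phi:\mathcal I\to\{0,1\}$ satisfy*
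$$(\log_2N-2)\,\epsilon\;\le\;L_\phi(\epsilon)\;\le\;(\log_2N+12)\,\epsilon\qquad\text{for all }\epsilon>0.$$

The proof is in Appendix G. The mechanism and the attacker's prior may both be chosen with full knowledge of $\phi$, and no computational assumption is involved.

## 9. CONCLUSIONS

Against independent attackers, differential privacy protects much more than facts about individuals. Width determines the leakage of a secret at each fixed $\epsilon$ up to a constant factor, and imbalance determines its exposure up to a logarithmic factor. Low-degree secrets and typical secrets are protected like small groups.

The exact worst-case ratio of exposure to imbalance remains open. Our characterizations also concern single statements and attributes for which all pairs of labels are protected. For an isolated discriminative pair $(s,s')$ that is not exhaustive, they give only the upper bound $L_s+L_{s'}$.

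## 10. REFERENCES

[1] R. Agrawal. Coin theorems and the Fourier expansion. arXiv:1906.03743, 2020.

[2] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[3] J. van den Berg and U. Fiebig. On a combinatorial conjecture concerning disjoint occurrences of events. *Ann. Probab.*, 15(1), 1987.

[4] E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, and E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.

[5] E. Chattopadhyay, P. Hatami, S. Lovett, and A. Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. In *ITCS*, 2019.

[6] M. Chen and O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. In *AISTATS*, 2023.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

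[8] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. In *ITCS*, 2017.

[9] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[10] S. P. Kasiviswanathan and A. Smith. On the 'semantics' of differential privacy: A Bayesian formulation. *J. Privacy and Confidentiality*, 6(1), 2014.

[11] Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. In *ESORICS*, 2019.

[12] D. Kifer and A. Machanavajjhala. A rigorous and customizable framework for privacy. In *PODS*, 2012.

[13] Z. Lin, S. Wang, V. Sekar, and G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014, 2023.

[14] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 20(6), 1991.

[15] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.*, 9(1), 2000.

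[16] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *STOC*, 1987.

[17] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[18] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36(2), 1965.

[19] R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.*, 32(3), 2003.

[20] W. Zhang, O. Ohrimenko, and R. Cummings. Attribute privacy: Framework and mechanisms. In *FAccT*, 2022.

[21] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

# APPENDIX

## A. PROOF OF LEMMA 3.1

Draw $X\sim\theta_s$ and $Y\sim\theta_{s'}$ independently, and let $C=\prod_i\{X_i,Y_i\}$. The pairs in $s\times s'$ that produce a given cube $C$ are exactly the pairs $(Z,\bar Z)$ with $Z\in A_C$. Such a pair has probability $\theta(Z)\theta(\bar Z)/(\theta(s)\theta(s'))$. Because $\theta$ is a product, $\theta(Z)\theta(\bar Z)$ is the same for all $Z\in C$.

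Given $C$, it follows that $X\sim U_{A_C}$ and $Y\sim U_{\bar A_C}$. For the last claim, draw $C$ and then use an optimal coupling of these two uniform distributions. □

## B. PROOF OF THEOREM 5.1

Write $w=w(s)$.

**Step 1: The lower bound.** Let $C$ be a cube of dimension $w$ with $s\cap C=\{D^*\}$. Let $\theta$ be the product distribution on $C$ in which each free record agrees with $D^*$ with probability $p$. Let $c$ count these agreements, and take $h=e^{\epsilon c}$. Then
$$\frac{E_{\theta_s}h}{E_\theta h}=\left(\frac{e^\epsilon}{1-p+pe^\epsilon}\right)^w\longrightarrow e^{w\epsilon}\qquad\text{as }p\to0.$$

**Step 2: A density bound.** For a cube $C$ that meets $s$, let $w_C\le w$ be the largest dimension of a subcube of $C$ with exactly one point of $s$. We claim that every $h$ that is $\epsilon$-smooth on $C$ satisfies
$$h(C)\le(1+e^\epsilon)^{w_C}\,h(s\cap C).\tag{4}$$

We use induction on the dimension. Dimension 0 is trivial. Otherwise split $C$ along a free coordinate into halves $C'$ and $C''$. If both halves meet $s$, add their two inequalities and use $w_{C'},w_{C''}\le w_C$.

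Suppose only $C'$ meets $s$. Freeing the split coordinate in a subcube of $C'$ adds no point of $s$, so $w_C\ge w_{C'}+1$. Smoothness gives $h(C)\le(1+e^\epsilon)h(C')$. The inequality for $C'$ now yields (4).

**Step 3: The upper bound.** Let $A=s\cap C\neq\emptyset$. By (4),
$$h(\bar A)\le h(C)\le(1+e^\epsilon)^wh(A).$$
The same argument for the function $Z\mapsto h(\bar Z)$ gives $h(A)\le(1+e^\epsilon)^wh(\bar A)$. Divide by $|A|=|\bar A|$, average over the random cube of Lemma 3.1, and apply (1).

**Step 4: Sharpness.** A conjunction of $w$ binary records has width $w$. Conditioning on it affects only those records, so it attains the lower bound by (3).

For the upper bound, let $\mathcal T=\{0,1\}$ and let $|D|$ be the number of ones. Let $s$ be "$|D|$ is odd or $|D|\le n/2$". Every cube of dimension at least 2 has two points with $|D|$ odd, so $w(s)=1$. Fix $0<\eta<\epsilon$. Let the records be i.i.d. with odds $e^{-\eta/2}$ of being 1, and take the $\epsilon$-smooth function
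$$h(D)=\exp\big(\eta|D|+(\epsilon-\eta)\mathbf 1[\,|D|\text{ is even}\,]\big).$$

As $n\to\infty$, the prior probability of $s$ tends to 1. Reweighting by $e^{\eta|D|}$ gives i.i.d. records with odds $e^{\eta/2}$. Under that distribution, $P(|D|>n/2)\to1$ and $P(|D|\text{ is odd})\to1/2$. The posterior probability of $s$ therefore tends to $1/(1+e^{\epsilon-\eta})$. Letting $\eta\to0$ settles the case $w=1$.

For general $w$, take the conjunction of $w$ copies of $s$ on disjoint sets of records, with the product prior and the product likelihood. A product of cubes contains exactly one point of the conjunction if and only if each factor contains exactly one point of its copy. So the width is $w$. The ratios of posterior to prior multiply. □

## C. PROOF OF THEOREM 5.2

Every statement has width at least 1, so $L_\phi(\epsilon)\ge\epsilon$ by Theorem 5.1 and (2). Section 3.3 gives equality for parities. If $\phi$ depends only on $r_i$, then $\theta_s$ and $\theta_{s'}$ can be coupled to agree on all other records, which again gives equality.

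Conversely, suppose $L_\phi(\epsilon)<2\epsilon$ for some $\epsilon$. Then every class has width 1, so no label occurs exactly once on a 2-dimensional cube.

An *$(i,t,t')$-edge* is a pair of datasets that differ only in record $i$, where they take the values $t$ and $t'$. Suppose one such edge carries distinct labels $a,b$. Changing one other record gives a parallel edge, and the two edges form a 2-dimensional cube. The parallel edge must therefore also carry $a$ and $b$. Repeating this step shows:

$(*)$ For given $i,t,t'$, either every $(i,t,t')$-edge has equal labels at its two ends, or all of these edges carry the same two distinct labels.

**Case 1: There are two labels.** Call them 0 and 1. By $(*)$, the effect on $\phi$ modulo 2 of changing $r_i$ from $t$ to $t'$ depends only on $(i,t,t')$. Changing the records of a fixed dataset one at a time shows that $\phi$ is a parity.

**Case 2: There are at least three labels.** Choose $(i,t,t')$ whose edges carry distinct labels $a,b$. Choose a dataset with a third label $a'$. Its $i$th record $t''$ is neither $t$ nor $t'$. Changing that record to $t$ gives one of the labels $a,b$, say $a$.

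By $(*)$, every dataset with $r_i=t$ has its label in $\{a,b\}\cap\{a,a'\}=\{a\}$. Applying $(*)$ to $(i,t,u)$ shows that $\phi$ is constant on $\{r_i=u\}$ for every $u$. So $\phi$ depends only on $r_i$. □

## D. PROOFS OF THEOREM 6.1 AND COROLLARY 6.2

By Lemma 3.1 and (3), Theorem 6.1 follows from this matching lemma.

**Lemma D.1.** *Let $C$ be a cube, let $R:C\to\mathbb F$ have degree at most $k$, and suppose $A=\{R\ne0\}$ is nonempty. There is a bijection $\pi:A\to\bar A$ with $d(x,\pi(x))\le k$ for all $x\in A$.*

**Proof.** Let $m$ be the dimension of $C$ and let $\lambda$ be an indeterminate. For $x\in A$ and $y\in\bar A$, define
$$M_{xy}=\sum_{z\in C}\lambda^{d(x,z)}\,R(z)\,(-\lambda)^{d(z,y)}\ \in\mathbb F[\lambda].$$

**Step 1: $M_{xy}=0$ when $d(x,y)>k$.** Write $R$ as a sum of functions $\rho$ that each depend on at most $k$ coordinates, and consider the contribution of one $\rho$. There is a coordinate $i$ with $x_i\ne y_i$ on which $\rho$ does not depend. Pair each $z$ that has $z_i=x_i$ with the point $z'$ obtained by switching coordinate $i$. Then
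$$\rho(z')=\rho(z),\qquad d(x,z')=d(x,z)+1,\qquad d(z',y)=d(z,y)-1.$$
So the terms for $z$ and $z'$ cancel.

**Step 2: $\det M\neq0$.** Only points $z\in A$ contribute to $M_{xy}$. Hence $M=V\Lambda V'$, where
$$V=\big(\lambda^{d(x,z)}\big)_{x,z\in A},\qquad\Lambda=\operatorname{diag}\big(R(z)\big)_{z\in A},\qquad V'=\big((-\lambda)^{d(z,y)}\big)_{z\in A,\,y\in\bar A}.$$

At $\lambda=0$ the matrix $V$ is the identity, so $\det V\ne0$. The matrix $\Lambda$ is invertible by the definition of $A$. In the expansion of $\det V'$, the bijection $z\mapsto\bar z$ contributes $\pm\lambda^{m|A|}$. Every other bijection contributes a lower power, because $d(z,y)<m$ unless $y=\bar z$. So $\det V'\ne0$. Since $\mathbb F[\lambda]$ is an integral domain, $\det M\neq0$.

Some term in the expansion of $\det M$ is therefore nonzero. It gives a bijection $\pi$ with $M_{x\pi(x)}\ne0$ for every $x$, and Step 1 completes the proof. □

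**Proof of Corollary 6.2.** (a) Over the rationals, let $R$ be the sum of the monomials $\prod_{i:Z_i=1}r_i$ over all minimal $Z\in s$. Then $s=\{R\neq0\}$, so $L_s(\epsilon)\le k\epsilon$. The cube between the zero dataset and a minimal $Z$ with $k$ ones contains exactly one point of $s$. Theorem 5.1 gives the matching lower bound.

(b) The class $\{\phi=a\}$ is the set on which $1-(\phi-a)^{p-1}$ is nonzero. This function has degree at most $(p-1)k$. Apply Theorem 6.1 and (2). □

## E. PROOF OF THEOREM 7.1

We first need a lemma that merges many small adjustments of a distribution into a change of one record.

Let $A$ be a nonempty subset of $C=\{-1,1\}^m$. A *splitting rule* chooses a free coordinate $i(B)$ for each subcube $B$ of positive dimension that meets $A$. Put $b(B)=E_{Z\sim U_{A\cap B}}Z_{i(B)}$.

Let $\mathcal B_m=\{C\}$. Obtain $\mathcal B_{j-1}$ by splitting each $B\in\mathcal B_j$ along $i(B)$ and discarding halves that miss $A$. Define
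$$\nu_j=\sum_{B\in\mathcal B_j}U_A(B)\,U_B.$$
Then $\nu_m=U_C$ and $\nu_0=U_A$.

**Lemma E.1.** *Let $0\le u<v\le m$. Suppose $|b(B)|\le b_j$ for all $B\in\mathcal B_j$ and $u<j\le v$. If $\prod_{j=u+1}^v(1+b_j)\le2$, then $W(\nu_v,\nu_u)\le1$.*

**Proof.** For $x\in B\in\mathcal B_j$ we have
$$\nu_{j-1}(x)=\big(1+b(B)x_{i(B)}\big)\nu_j(x),$$
and $\nu_j$ is constant on $B$. So $\nu_{j-1}$ arises from $\nu_j$ when each $x$ with $b(B)x_{i(B)}<0$ sends mass $|b(B)|\nu_j(x)$ to its neighbor in direction $i(B)$. Over the steps $j=v,\dots,u+1$, the total mass sent by $x$ is at most
$$\sum_{j=u+1}^vb_j\,\nu_j(x)\le\nu_v(x)\sum_{j=u+1}^vb_j\prod_{l=j+1}^v(1+b_l)=\nu_v(x)\Big(\prod_{j=u+1}^v(1+b_j)-1\Big)\le\nu_v(x).$$

Every point can therefore make all of its transfers at once, out of the mass that it holds under $\nu_v$. The net change at each point is the same as before, so the result is $\nu_u$. No mass crosses more than one edge. □

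We now prove the theorem.

**Step 1: Randomized response.** For a prior $\theta$ and a count $c$, let
$$f(\epsilon)=\ln\big(E_{\theta_s}e^{\epsilon c}/E_\theta e^{\epsilon c}\big).$$
Then $f(0)=0$ and $f'(\epsilon)=E_{\theta'_s}c-E_{\theta'}c$, where $\theta'\propto e^{\epsilon c}\theta$ is again a product distribution.

On any cube, $c$ equals a constant plus $\frac12\sum_ia_iZ_i$ with $a_i\in\{-1,0,1\}$. By Lemma 3.1, $f'(\epsilon)$ is an average over cubes of $\sum_ia_iE_{U_{s\cap C}}Z_i$. Hence $|f'|\le\beta$ and $\kappa_{\rm rr}(s)\le\beta$.

For the lower bound, let $C$ attain the maximum in Definition 7.1. Take $\theta=U_C$, and choose $c$ so that $a_i$ is the sign of $E_{U_{s\cap C}}Z_i$. Then $f'(0)=\beta/2$, so $\kappa_{\rm rr}(s)\ge\beta/2$.

**Step 2: The coupling.** The inequalities $\kappa_{\rm rr}\le\kappa\le W^*$ follow from the definitions and (3).

Fix a cube $C$ of dimension $m$ with $A=s\cap C\ne\emptyset$. Split each subcube $B$ along a free coordinate $i$ that minimizes $|E_{U_{A\cap B}}Z_i|$. By Definition 7.1 we may take $b_j=\min(1,\beta/j)$. These numbers satisfy
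$$\sum_{j=1}^m b_j\le\int_0^n\min(1,\beta/x)\,dx=\beta\ln(en/\beta)=:S,$$
and $S\ge1$.

Cut the list $m,m-1,\dots,1$ greedily into maximal runs on which $\prod(1+b_j)\le2$. This is possible because each factor is at most 2. Any two consecutive runs have a combined product greater than 2, and the total product is at most $e^S$. So there are at most $1+2S/\ln2\le4S$ runs.

Lemma E.1 and the triangle inequality give $W(U_A,U_C)\le4S$. Taking antipodes gives $W(U_{\bar A},U_C)\le4S$. Hence $W(U_A,U_{\bar A})\le8S$, and Lemma 3.1 gives $W^*(s)\le8S$. □

## F. PROOF OF THEOREM 7.2

Let $J$ be the largest integer such that $Q=4^{J+2}$ satisfies $Q^4\le n$. Then $J=\Theta(\log n)$. Write $\Delta g(k)=g(k+1)-g(k)$, and define on the integers
$$F(k)=\sum_{j=3}^{J+2}\sin\frac{2\pi k}{4^j},\qquad H(k)=\Big\lfloor\frac k2+F(k)\Big\rfloor-\frac k2,\qquad\psi=\frac12+\Delta H.$$
All three functions have period $Q$, and $|H-F|\le1$.

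Since $|\Delta F|\le2\pi/48<1/4$, the increments of $k/2+F(k)$ lie in $[1/4,3/4]$. Hence $\psi$ takes values in $\{0,1\}$, and it equals 1 at least once among any four consecutive integers. Let $s=\{D:\psi(|D|)=1\}$.

**Step 1: $\beta(s)=O(1)$.** Cubes of dimension at most 3 contribute at most 3. Let $C$ have dimension $m\ge4$. Every 3-dimensional subcube meets $s$, so $U_C(s)\ge1/8$. For a free coordinate $i$,
$$\big|E_{U_C}[Z_i\mathbf 1_s]\big|=\tfrac12\big|E\,\Delta^2H(K)\big|,$$
where $K$ is a constant plus a Binomial$(m-1,1/2)$ variable. It suffices to show that this is $O(1/m)$, uniformly in $J$. We treat $F$ and $H-F$ separately.

A sine of frequency $\alpha=2\pi/4^j$ contributes at most
$$\alpha^2\cos^{m-1}(\alpha/2)\le\alpha^2e^{-(m-1)\alpha^2/8}$$
to $|E\,\Delta^2F(K)|$. The frequencies form a geometric progression, so these terms sum to $O(1/m)$.

By summation by parts, $|E\,\Delta^2(H-F)(K)|$ is at most the $\ell_1$ norm of the second difference of the binomial mass function. That second difference is the convolution of the first differences of two binomial mass functions, each with about $m/2$ trials. By unimodality, each first difference has $\ell_1$ norm twice the largest mass, which is $O(m^{-1/2})$. So this term is also $O(1/m)$.

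**Step 2: Equidistribution.** From now on $\theta$ is uniform. By Fourier inversion, each residue of $|D|$ modulo $Q$ has probability within a factor $1\pm\eta$ of $1/Q$, where
$$\eta= Q\cos^n(\pi/Q)\le Qe^{-Q^2}.$$
Write $\langle\cdot\rangle$ for the average over one period, and note that $\langle\psi\rangle=1/2$.

**Step 3: The exposure.** Define $g$ by $g(0)=0$ and $\Delta g(k)=-\operatorname{sign}F(k+1)$. Because $F$ is odd and periodic, $g$ has period $Q$, and $|g|\le Q$. The function $h(D)=e^{\epsilon g(|D|)}$ is $\epsilon$-smooth. Letting $\epsilon\to0$ in (1) and summing by parts gives
$$\kappa(s)\ge E_{\theta_s}g-E_\theta g=2\langle g\,\Delta H\rangle+O(Q\eta)=2\langle H\operatorname{sign}F\rangle+o(1)\ge2\langle|F|\rangle-2-o(1).$$

Orthogonality gives $\langle F^2\rangle=J/2$. A sum of four numbers $\pm4^{-j}$ with $j\geq3$ is an integer only if the numbers cancel in pairs. Expanding $F$ in exponentials therefore gives $\langle F^4\rangle\le3(2J)^2/16$. By Hölder's inequality,
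$$\langle|F|\rangle\ge\langle F^2\rangle^{3/2}\big/\langle F^4\rangle^{1/2}\ge\sqrt{J/6}.$$
Hence $\kappa(s)=\Omega(\sqrt{\log n})$.

**Step 4: The coupling distance.** Let $k_0=(Q-1)/3$. For $3\le j\le J+2$, the fractional part of $k_0/4^j$ lies in $[1/4,1/3]$. Hence $F(k_0)\ge J/2$.

Let $B$ be the event that $|D|\bmod Q$ lies in $[0,k_0)$. Since $H(0)=0$, summing $\psi$ over this interval gives
$$\theta_s(B)=(k_0+2H(k_0))/Q+O(\eta).$$
The datasets within distance $r$ of $B$ have $\theta$-probability at most $(k_0+2r)/Q+O(\eta)$. If $r=W(\theta_s,\theta)$, this probability must be at least $\theta_s(B)$. So $r\ge H(k_0)-o(1)=\Omega(\log n)$. □

## G. PROOF OF THEOREM 8.1

Choose the values of $\phi$ by independent fair coin flips, and let $s=\{\phi=1\}$ and $s'=\{\phi=0\}$.

**Step 1: The lower bound.** Let $l=\lfloor\log_2N\rfloor-1$. There are $2^N|\mathcal T|^{-l}$ disjoint cubes of dimension $l$. Independently, each contains exactly one point of $s$ with probability at least $2^{-2^l}\ge2^{-N/2}$. Since $|\mathcal T|^l$ is polynomial in $N$, one of them does so with probability $1-o(1)$. Then $w(s)\ge l\ge\log_2N-2$, and Theorem 5.1 and (2) give the bound.

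**Step 2: All large faces are balanced.** Let $k=\lceil\log_2N\rceil+9$. Consider a cube $C$ of dimension $m>k$, and let $A_C$ be as in Lemma 3.1. For $k\le j<m$, a *$j$-face* is a subcube obtained by fixing the first $m-j$ free coordinates of $C$.

A face $B$ is disjoint from its antipodal image in $C$. So the events $\{Z\in A_C\}$ for $Z\in B$ are independent, and each has probability $1/4$. Put $\eta_j=\sqrt{N/2^j}$. Hoeffding's inequality gives
$$P\big(|U_B(A_C)-1/4|>\eta_j\big)\le2e^{-2N}.$$

A pair $(C,B)$ is determined by $j$, a point of $B$, and the antipode of that point in $C$. So there are at most $n4^N$ pairs. Since $4<e^2$, with probability $1-o(1)$ every such face of every cube satisfies $|U_B(A_C)-1/4|\le\eta_j$. Assume this from now on.

**Step 3: The coupling.** We show that $W(U_{A_C},U_{\bar A_C})\le k+2$ whenever $A_C\ne\emptyset$. This is trivial if $m\le k$.

Otherwise, apply the construction of Appendix E to $A_C$, always splitting along the first free coordinate. For $k<j\le m$, the set $A_C$ has density within $\eta_{j-1}$ of $1/4$ in both halves of any $B\in\mathcal B_j$. Hence $|b(B)|\le b_j:=4\eta_{j-1}$, and
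$$\sum_{j>k}b_j\le\frac{4\cdot2^{-9/2}}{1-2^{-1/2}}<0.61<\ln2.$$
Lemma E.1 gives $W(\nu_k,U_C)\le1$. Therefore $\nu_k$ and its antipodal image are at $W$-distance at most 2.

The distributions $\nu_k$ and $U_{A_C}$ have the same marginal on the first $m-k$ free coordinates, and so do their antipodal images. Couple these two marginals within distance 2. Then complete the two samples according to $U_{A_C}$ and $U_{\bar A_C}$. The samples differ in at most $k+2$ records.

By Lemma 3.1, $W(\theta_s,\theta_{s'})\le k+2\le\log_2N+12$ for every $\theta\in\mathbb D^*$ under which both classes are possible. The upper bound follows from (1) and (3). □
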